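# The Price of Dropping Pessimism in Offline KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong KL penalty keeps a learned policy near its reference, so one may hope that it makes pessimism unnecessary in offline reinforcement learning. Liu (2026b) found the minimax loss, of order $KCH^3/(\beta n)$ up to logarithms, for $n$ samples, $K$ state-action pairs, concentrability $C$, effective horizon $H$ and temperature $\beta\ge1.4H$. Whether pessimism is needed in this range was left open.

We show that the plug-in estimator attains the minimax rate only from $\beta\approx H^{3/2}$ on. Up to logarithmic factors, its worst-case loss is the rate above times $e^{H/\beta}(1+H^3/\beta^2)$. It therefore loses a factor $H$ at every fixed ratio $\beta/H$, however large. This happens even when the reference policy is optimal and the samples are drawn from its own occupancy. At large temperatures the construction also defeats count thresholds and penalties with too small a floor. Finally, for $\beta\ge H$, limiting the KL divergence that the plug-in policy spends in one episode restores the minimax rate with no penalty on the values.

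## 1 Introduction

In KL-regularized reinforcement learning (RL), a policy pays $\beta$ per unit of KL divergence from a reference policy $\pi_{\rm ref}$. The simplest offline method fits a Markov decision process (MDP) to the data and returns its regularized optimum. This *plug-in estimator* is minimax optimal with a generative model (Liu, 2026a). For offline data that cover only the optimum, Liu (2026b) proves that pessimistic soft value iteration (PSVI) attains the minimax loss
$$\mathcal R_n=\frac{KCH^3}{\beta n}$$
up to logarithms when $\beta\ge1.4H$. That paper also exhibits a failure of the plug-in for $\beta\lesssim H/\log n$, and leaves open the need for pessimism at large temperatures.

There is a natural reason to expect the plug-in to work when $\beta\gg H$. Values lie in $[0,H]$, so the plug-in policy is within a factor $e^{H/\beta}\approx1$ of $\pi_{\rm ref}$ at every state, whatever the data. However, small biases at many states can act together. They can hold the policy in a poorly sampled region that the optimum leaves quickly.

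In this work, we determine the size of this effect (Table 1). We construct instances on which the plug-in exceeds $\mathcal R_n$ by a factor of order $H^3/(\beta^2\log H)$ (Theorem 4). They have two actions per state and perfect coverage, and the bound applies to every estimator that approximately solves the empirical Bellman equation. We prove a matching upper bound (Theorem 2) and extend the match to $\beta<H$ (Corollary 7). The upper bound also suggests a repair, a KL budget for each episode (Theorem 8).

**Table 1.** Worst-case loss divided by $\mathcal R_n$, up to powers of $\log n$, under the conditions of Corollary 7.

| Temperature | Plug-in, upper and lower bound | Attained by another estimator |
|---|---|---|
| $\beta\ge H^{3/2}$ | $1$ | $1$ |
| $H\le\beta\le H^{3/2}$ | $H^3/\beta^2$ | $1$ (Theorem 8; PSVI if $\beta\ge1.4H$) |
| constant $\le\beta\le H$ | $He^{H/\beta}$ | at most $H$ (Liu, 2026b, Theorem 4) |

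## 2 Related work

**Learning without pessimism.** Fast rates without pessimism are known for one-step problems (Wu et al., 2025; Zhang et al., 2026). The multi-step offline guarantees closest to ours are for finite horizons, and they are polynomial only at temperatures of about $H^2$ and above. The Q-learning bound of Hao et al. (2026) carries a factor $e^{H(H+1)/\beta}$. The guarantee of Chen et al. (2026) for Markov games has a side condition that forces $\beta\ge4H^2$. For the discounted tabular plug-in, we show that the exponential factor is $e^{H/\beta}$ and that optimality begins at $H^{3/2}$.

**Failures of the plug-in.** The closest result is Theorem 16 of Liu (2026b), a regularized version of a bandit example of Rashidinejad et al. (2021). It needs a small temperature and about $n/H$ actions, so many that the minimax bound in terms of $KC$ is trivial. Theorem 4 works at large temperatures, with a number of pairs independent of $n$. We borrow the rare actions of those examples for Theorem 6. Zurek et al. (2025) use unobserved exit transitions in lower bounds for average-reward RL. We use them to give a random walk a false drift.

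**Forms of conservatism.** The floored Bernstein penalty of PSVI goes back to Li et al. (2024). Kidambi et al. (2020) and Y. Liu et al. (2020) instead assign a low value to poorly covered pairs. Y. Liu et al. (2023) limit the number of departures from the behavior policy along a trajectory, and our budget is a KL analogue of theirs.

## 3 Preliminaries

**Regularized MDPs.** We use the setting of Liu (2026b). A finite MDP has a set $\mathcal Z$ of at most $K$ pairs, kernel $P$, mean rewards $r\in[0,1]$, initial law $\rho$ and discount $\gamma\in[1/2,1)$. The reference policy is positive on every action. Put
$$H=1/(1-\gamma),\qquad \lambda=H/\beta .$$
The value $V^\pi$ is the expected discounted sum of $r(s_t,a_t)-\beta\,\mathrm{KL}(\pi(\cdot|h_t)\|\pi_{\rm ref}(\cdot|s_t))$, where $h_t$ is the history.

For $Q:\mathcal Z\to\mathbb R$, let $V_Q(s)=\beta\log\sum_a\pi_{\rm ref}(a|s)e^{Q(s,a)/\beta}$. The optimum is $\pi^*\propto\pi_{\rm ref}e^{Q^*/\beta}$, where $Q^*=r+\gamma PV^*\in[0,H]$ and $V^*=V_{Q^*}$. The loss of $\pi$ is $\mathrm{SubOpt}(\pi)=V^*(\rho)-V^\pi(\rho)$.

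**Killed chains.** After each action the chain stops with probability $1-\gamma$. Let $\mathbb P^\pi$ be the law of the resulting path of pairs $(z_0,\dots,z_T)$, and write $\mathbb P^*$ and $\mathbb E_*$ for $\pi^*$. The occupancy $d^\pi(z)$ is the expected number of visits to $z$ divided by $H$. We write $d^*$ and $d_{\rm ref}$ for the occupancies of $\pi^*$ and $\pi_{\rm ref}$. We use three known facts.

**Lemma 1** (Liu, 2026b, Lemma 1 and Appendix D).

1. *For every policy, history-dependent or not, $\mathrm{SubOpt}(\pi)=\beta\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^*)$.*
2. *From every starting pair, $\mathbb E_*\sum_{t\le T}\gamma\,\mathrm{Var}_PV^*(z_t)\le2H^2$.*
3. *(Khasminskii's lemma.) Let $X$ be the sum of a nonnegative function along a killed Markov chain. If $\mathbb EX\le A$ from every starting point, then $\mathbb Ee^{X/(2A)}\le2$.*

**Data and coverage.** The data are $n$ i.i.d. tuples $(z,R,s')$ with $z\sim\mu$, $s'\sim P(\cdot|z)$ and $R\in[0,1]$ of mean $r(z)$. This is model (D1) of Liu (2026b), and for $\mu=d_{\rm ref}$ it is model (D2′). Put
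$$C^*(\mu)=\max_z\frac{d^*(z)}{\mu(z)},\qquad C_\Sigma=\sum_z\frac{d^*(z)}{\mu(z)},$$
with $0/0=0$. Then $1\le C_\Sigma\le KC^*(\mu)$.

**Estimators.** Let $n_z$ be the count at $z$, and let $\hat r,\hat P$ be the empirical reward and kernel. For an estimate $\hat Q$, write $\hat V=V_{\hat Q}$. The plug-in policy is $\pi_{\rm PI}\propto\pi_{\rm ref}e^{\hat Q/\beta}$, where $\hat Q=\hat r+\gamma\hat P\hat V$ at sampled pairs and $\hat Q=0$ elsewhere. Its path law in the true MDP is $\mathbb P_{\rm PI}$.

We put $\iota=\log(4Kn/\delta)$ for $\delta\in(0,1)$, and $L_n=2+\log n$. The letters $c,c_0,c_1$ denote positive absolute constants, which may differ between statements.

## 4 An upper bound for the plug-in estimator

**Theorem 2.** *For every $\beta>0$, with probability at least $1-2\delta$,*
$$\beta\,\mathrm{KL}(\mathbb P^*\|\mathbb P_{\rm PI})\le1200\,e^{H/\beta}\,\frac{H^3C_\Sigma\,\iota L_n}{\beta n},\tag{1}$$
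$$\mathrm{SubOpt}(\pi_{\rm PI})\le3600\,e^{H/\beta}\Big(1+\frac{H^3}{\beta^2}\Big)\frac{H^3C_\Sigma\,\iota L_n}{\beta n}.\tag{2}$$
*Both bounds also hold with any other fixed value in $[0,H]$ at the unsampled pairs.*

The theorem has no burn-in. By Lemma 1, the loss is the left side of (1) with the arguments of the divergence exchanged. The next lemma bounds the cost of that exchange.

**Lemma 3** (reversing a path divergence). *Suppose that $|\log(\pi/\pi^*)|\le\alpha$ at every step. Suppose also that, from every history, the expected remaining sum of $\mathrm{KL}(\pi(\cdot|h_t)\|\pi^*(\cdot|s_t))$ under $\pi$ is at most $M$. Then*
$$\mathrm{KL}(\mathbb P^\pi\|\mathbb P^*)\le(2+\alpha+4M)\,\mathrm{KL}(\mathbb P^*\|\mathbb P^\pi).$$

**Proof ideas.** Let $\Delta=(\hat V-V^*)/\beta$. Under $\pi^*$, choosing an action preserves the mean of $e^\Delta$. A transition preserves the mean of $\Delta$, up to the estimation error. The function $e^\Delta-1-\Delta$ is convex in both $e^\Delta$ and $\Delta$, and its curvature absorbs errors of either sign. This gives (1). Exponential changes of variable play a similar role for quadratic backward equations (Kobylanski, 2000).

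The plug-in has $M\le H\lambda^2/2$, which gives (2). Full proofs are in Appendix A.

## 5 A lower bound at large temperatures

Let $\hat\sigma_z$ be the empirical standard deviation, normalized by $n_z$, of the values $R+\gamma\hat V(s')$ observed at $z$. For an integer $k\ge1$, call an estimator *$k$-faithful* if it returns $\hat\pi\propto\pi_{\rm ref}e^{\hat Q/\beta}$ for some $\hat Q\in[0,H]^{\mathcal Z}$ with
$$|\hat Q(z)-\hat r(z)-\gamma\hat P\hat V(z)|\le\frac{1+\hat\sigma_z}{16}\qquad\text{whenever }n_z\ge k.\tag{3}$$
Its values at the other pairs are unrestricted. The plug-in is $1$-faithful.

**Theorem 4.** *Let $C\ge1$, and suppose that*
$$H\le\beta\le\frac{H^2}{c_0k\log H},\qquad K\ge c_0\,\frac\beta H\,(k+\log H)\log H,\qquad n\ge KCH.$$
*There is an instance with at most $K$ pairs, at most two actions per state, deterministic rewards, $\pi^*=\pi_{\rm ref}$ and $C^*(\mu)\le C$ on which, with probability at least $0.9$, every $k$-faithful estimator satisfies*
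$$\mathrm{SubOpt}(\hat\pi)\ge\frac{c}{k\log H}\cdot\frac{H^3}{\beta^2}\cdot\mathcal R_n .$$
*For $C=1$ the design is $\mu=d_{\rm ref}=d^*$.*

For example, take $\beta=2H$, $C=1$, $K$ of order $\log^2H$ and $n=\lceil KH^{3/2}\rceil$. PSVI then loses $\widetilde O(\sqrt H)$. The plug-in loses $\Omega(H^{3/2}/\log H)$, which exceeds the whole range of the optimal values.

**Construction and proof idea.** Take $k=1$. The instance is a ladder with about $\lambda^{-1}\log H$ levels and an exit at the bottom. Each level has an action *up* and an action *down*. Each action leads to one of $w$ waiting states, which have a self-loop and a constant expected stay. The waiting states of *up* pay a little more than average, and those of *down* a little less. A second waiting state cancels the difference, so the two actions are equally good.

We make the ladder so rarely visited that most of the first waiting states are sampled but never seen to exit. The empirical model treats them as absorbing, and so it values *up* above *down* by order $H$ at every level. The learned policy thus has an upward drift of order $\lambda$.

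With probability of order $\lambda$, this policy stays on the ladder for order $H$ steps, and it pays order $\beta\lambda^2$ per decision. The ladder is entered with probability of order $CHw/n$, where $w\approx K\lambda/\log H$. The product of these four quantities is the bound. Appendix B gives the proof.

**Penalties.** Consider any fixed point of PSVI with the penalty $\max\{4\hat\sigma_z\sqrt{\iota/n_z},\,F/n_z\}$. It is $k$-faithful for $k=\lceil\max\{4096\iota,16F\}\rceil$. By Theorem 4, the minimax rate requires $F=\widetilde\Omega(H^3/\beta^2)$ when $H\le\beta\ll H^{3/2}$. So for $\beta$ of order $H$, the floor $F\asymp H\iota$ used by Liu (2026b) cannot be lowered by any power of $H$.

**Thresholds.** The *$k$-thresholded plug-in* treats pairs with $n_z<k$ as unsampled. It is $k$-faithful, and a large $k$ has a cost of its own.

**Proposition 5.** *Let $\beta\ge H$, $C\ge1$, $K\ge50$ and $n\ge kKCH$. On some instance with $K$ pairs and $C^*(\mu)\le C$, the $k$-thresholded plug-in loses at least $ck\mathcal R_n$ with probability at least $0.9$.*

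Put $k_*=H^{3/2}/(\beta\sqrt{\log H})$. Apply Proposition 5 when $k\ge k_*$ and Theorem 4 otherwise. For large enough $H$ and $K$, and $n\ge kKCH$, every threshold therefore has worst-case loss at least $ck_*\mathcal R_n$.

## 6 The price at smaller temperatures

For $\beta<H$ the plug-in can also enter the ladder far more often than the optimum does.

**Theorem 6.** *Let $c_0\le\beta\le H$, $C\ge1$, $K\ge c_0(\lambda+\log H)\log H$ and $n\ge KCHe^\lambda$. There is an instance with at most $K$ pairs, $\pi^*=\pi_{\rm ref}$ and $C^*(\mu)\le C$ on which, with probability at least $0.9$,*
$$\mathrm{SubOpt}(\pi_{\rm PI})\ge\frac{c\,He^\lambda}{\lambda^2(\lambda+\log H)}\,\mathcal R_n .$$
*For $C=1$ the design is $\mu=d_{\rm ref}$.*

Together these results determine the worst case of the plug-in.

**Corollary 7.** *Let $H,\beta\ge c_0$, $C\ge1$, $K\ge c_0(\lambda+\sqrt H)\log^2H$ and $n\ge KCHe^\lambda$. Over instances with at most $K$ pairs and $C^*(\mu)\le C$,*
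$$\sup\ \mathbb E\,\mathrm{SubOpt}(\pi_{\rm PI})=\widetilde\Theta\Big(e^{H/\beta}\Big(1+\frac{H^3}{\beta^2}\Big)\frac{KCH^3}{\beta n}\Big),$$
*where $\widetilde\Theta$ hides absolute constants and fixed powers of $\log n$.*

Both statements are proved in Appendix C.

## 7 A KL budget restores the minimax rate

On the ladder, the loss comes from rare episodes that spend a very large KL divergence. A policy can detect this as it acts. Let $\kappa(s)=\mathrm{KL}(\pi_{\rm PI}(\cdot|s)\|\pi_{\rm ref}(\cdot|s))$, which is computed from the data. The *budgeted plug-in* $\pi_B$ uses $\pi_{\rm PI}$ at time $t$ if $\sum_{u\le t}\kappa(s_u)\le B$, and $\pi_{\rm ref}$ otherwise.

**Theorem 8.** *Let $\beta\ge H$ and $B=64L_n$. With probability at least $1-2\delta$,*
$$\mathrm{SubOpt}(\pi_B)\le c_0\,\frac{H^3C_\Sigma\,\iota L_n^2}{\beta n}.$$

This matches the minimax lower bound of Liu (2026b, Theorem 7) up to logarithms. The budget reduces $M$ in Lemma 3 to $1+B$, and paths of $\pi^*$ rarely exhaust it (Appendix D).

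## 8 Discussion

### 8.1 Limitations

Our data are independent transitions. We do not settle the question for whole reference trajectories, model (D2) of Liu (2026b). A trajectory that enters a waiting state usually records its exit, so the ladder gives no lower bound there.

The hard instances depend on $n$, and their constants are large. The two sides of Corollary 7 differ by logarithms. For $\beta<H$ these include powers of $H/\beta$, which is at most $\log n$ in the stated range. The budgeted policy is not Markov, since it keeps one running sum.

### 8.2 Conclusion

At $\beta\approx H$ the plug-in policy is close to the reference at each step, but it is guaranteed to be close over a whole episode only at $\beta\approx H^{3/2}$. The second scale decides whether it is minimax optimal. Between the two scales the plug-in needs a safeguard, even with perfect coverage. A large enough floor on the penalty or a KL budget is sufficient, and a count threshold is not.

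## A Proofs for Section 4

Throughout, $\psi(x)=e^x-1-x$. For the plug-in, put
$$\zeta=r+\gamma P\hat V-\hat Q,\qquad \omega(z)=\min\{1,\,8\iota/(n\mu(z))\}.$$
Let $\sigma_z$ be the standard deviation of $R+\gamma\hat V(s')$ for a fresh sample at $z$, with $\hat V$ held fixed.

### A.1 The estimation error

**Lemma 9.** *With probability at least $1-2\delta$, $|\zeta(z)|\le\sigma_z\sqrt{\omega(z)}+H\omega(z)$ for every $z$.*

*Proof.* We use the leave-one-out method of Agarwal et al. (2020), in the form given by Liu (2026b). Condition on the sampled pairs and fix $z$ with $n_z\ge1$. For $u\in[0,H]$, let $Q^{z,u}$ solve the plug-in equations with the value at $z$ frozen at $u$. This solution does not depend on the outcomes observed at $z$. The equations are a $\gamma$-contraction, so $\|Q^{z,u}-Q^{z,u'}\|_\infty\le|u-u'|$ and $\hat Q=Q^{z,\hat Q(z)}$.

Apply Bernstein's inequality to $R+\gamma V_{Q^{z,u}}(s')\in[0,H]$, for each sampled $z$ and each $u\in\{0,H/n,\dots,H\}$. The total failure probability is at most $2K(n+1)e^{-\iota}\le\delta$. Moving from the nearest grid point to $\hat Q(z)$ changes the deviation by at most $H/n$, and the standard deviation by at most $H/(2n)$. Hence
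$$|\zeta(z)|\le\Big(\sigma_z+\frac H{2n}\Big)\sqrt{\frac{2\iota}{n_z}}+\frac{H\iota}{3n_z}+\frac Hn\le\sigma_z\sqrt{\frac{2\iota}{n_z}}+\frac{3H\iota}{n_z}.$$

By Chernoff's inequality, except with probability $Ke^{-\iota}\le\delta$, every pair with $\omega<1$ has $n_z\ge n\mu(z)/2$. Then $\iota/n_z\le\omega/4$, which gives the claim at those pairs. Where $\omega=1$, use $|\zeta|\le H$. The value assigned to unsampled pairs played no role. ∎

### A.2 One transition

Put $\Delta(z)=(\hat Q-Q^*)(z)/\beta$ and $\Delta(s)=(\hat V-V^*)(s)/\beta$, so that $|\Delta|\le\lambda$. Let
$$v(z)=\frac1{5H^2}\Big(\frac12+\gamma\sqrt{\mathrm{Var}_PV^*(z)}\Big)^2 .$$
By Lemma 1(2), the expected sum of $v$ under $\pi^*$ from any pair is at most $(H/2+4H^2)/(5H^2)\le1$. In particular $v\le1$.

**Lemma 10.** *On the event of Lemma 9, for $0<\eta\le1/4$ and every $z$,*
$$\psi(\Delta(z))-\gamma P[\psi(\Delta)](z)\le\eta\,v(z)\psi(\Delta(z))+\frac3\eta\lambda^2e^\lambda\omega(z).$$

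*Proof.* Let $x=\Delta(z)$. Let $x'=\Delta(s')$ with $s'\sim P(\cdot|z)$ with probability $\gamma$, and $x'=0$ otherwise. The left side of the claim is $\psi(x)-\mathbb E\psi(x')$, and $\mathbb Ex'-x=\zeta(z)/\beta$.

Put $b^2=\mathbb E(x'-x)^2$, so that $b^2\ge\gamma^2\mathrm{Var}_P\Delta(z)$. The triangle inequality for standard deviations gives $\sigma_z\le H\sqrt{5v}+\beta b$. Therefore
$$|\zeta|/\beta\le b\sqrt\omega+\lambda\omega+\lambda\sqrt{5v\omega}.$$

We use the identity $\psi(x')-\psi(x)=(e^x-1)(x'-x)+e^x\psi(x'-x)$ and the bound $\psi(y)\ge y^2/(2+|y|)$. The bound is clear for $y\ge0$. For $y=-t$ it reads $(2+t)e^{-t}\ge2-t$, which follows by differentiation. Since $|x'-x|\le2\lambda$,
$$\psi(x)-\mathbb E\psi(x')\le\Big(|e^x-1|\,b\sqrt\omega-\frac{e^xb^2}{2+2\lambda}\Big)+|e^x-1|\,\lambda\omega+|e^x-1|\,\lambda\sqrt{5v\omega}.$$

We bound the three terms in turn.

- Maximizing over $b$ bounds the first by $\frac{1+\lambda}2e^{|x|}(1-e^{-|x|})^2\omega$. This is at most $\frac{1+\lambda}2e^\lambda\min\{1,\lambda^2\}\,\omega\le\lambda^2e^\lambda\omega$.
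- The second is at most $\lambda^2e^\lambda\omega$.
- For the third, $(e^x-1)^2=\int_0^x2e^u(e^u-1)\,du\le2e^\lambda\psi(x)$. So the term is at most $\sqrt{10\lambda^2e^\lambda\omega\,v\psi(x)}\le\eta v\psi(x)+\frac5{2\eta}\lambda^2e^\lambda\omega$.

Finally, $2+5/(2\eta)\le3/\eta$. ∎

### A.3 Proof of Lemma 3

Stop the path at the first time that $\sum_{u\le t}\log(\pi(a_u|h_u)/\pi^*(a_u|s_u))$ exceeds $1$, or at $T$ if this never happens. Let $\Lambda\le1+\alpha$ be the value of the sum at that time. The stopped laws have likelihood ratio $e^\Lambda$, so $\mathbb E_*e^\Lambda=1$. By data processing,
$$\mathbb E_*\psi(\Lambda)=-\mathbb E_*\Lambda\le\mathrm{KL}(\mathbb P^*\|\mathbb P^\pi).$$
By the chain rule,
$$\mathrm{KL}(\mathbb P^\pi\|\mathbb P^*)\le\mathbb E_*[\Lambda e^\Lambda-e^\Lambda+1]+M\,\mathbb E_*[e^\Lambda\mathbf 1\{\Lambda>1\}].$$

We compare the integrands pointwise, as is usual for bounded likelihood ratios (cf. Birgé and Massart, 1998). First,
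$$xe^x-e^x+1\le(1+\max\{x,0\})\,\psi(x).$$
For $x\ge0$, the right side minus the left is $2(e^x-1-x-x^2/2)\ge0$. For $x\le0$ it is $(2-x)e^x-2-x$, which is nonincreasing and vanishes at $0$.

Second, $e^x\le4\psi(x)$ for $x\ge1$, because $e^{-x}\psi(x)\ge1-2/e$ there. The two bounds give the lemma. ∎

### A.4 Proof of Theorem 2

Work on the event of Lemma 9, with the data fixed. Let $D(s)$ be $\mathrm{KL}(\mathbb P^*\|\mathbb P_{\rm PI})$ for paths started at $s$. Define
$$\Phi(s)=\psi(\Delta(s))+D(s),\qquad \Phi(z)=\psi(\Delta(z))+\gamma PD(z).$$
Since $\pi_{\rm PI}(a|s)=\pi^*(a|s)e^{\Delta(s,a)-\Delta(s)}$,
$$\sum_a\pi^*(a|s)\psi(\Delta(s,a))=\psi(\Delta(s))+\mathrm{KL}(\pi^*(\cdot|s)\|\pi_{\rm PI}(\cdot|s)).$$
The chain rule for $D$ now gives $\Phi(s)=\sum_a\pi^*(a|s)\Phi(s,a)$.

Take $\eta=1/(16L_n)$ and $A=48L_n\lambda^2e^\lambda$. Lemma 10 and $\psi(\Delta(z))\le\Phi(z)$ give $(1-\eta v)\Phi\le\gamma P\Phi+A\omega$ at every pair. Hence
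$$\Phi(z)\le e^{2\eta v(z)}\big(\gamma P\Phi(z)+A\omega(z)\big).$$

Let $X=\sum_{t\le T}v(z_t)$ and $Y=\sum_{t\le T}\omega(z_t)$. Lemma 1(3) gives $\mathbb E_*e^{X/2}\le2$. Iterating the last display $j$ times leaves a remainder of at most $\|\Phi\|_\infty\mathbb E_*[e^{2\eta X}\mathbf 1\{T\ge j\}]$, which tends to $0$. Thus
$$D(\rho)\le\Phi(\rho)\le A\,\mathbb E_*[Ye^{2\eta X}].$$

If $X\le8L_n$, then $e^{2\eta X}\le e$. Otherwise $Ye^{2\eta X}\le(T+1)e^{X/4-L_n}$. We also have $\mathbb E(T+1)^2\le2H^2$ and $\mathbb E_*Y=H\sum_zd^*(z)\omega(z)\le8H\iota C_\Sigma/n$. By the Cauchy–Schwarz inequality,
$$\mathbb E_*[Ye^{2\eta X}]\le\frac{8eH\iota C_\Sigma}n+2He^{-L_n}\le\frac{23H\iota C_\Sigma}n .$$
Since $48\cdot23\le1200$, this proves (1).

For (2), note that $|\log(\pi_{\rm PI}/\pi^*)|\le2\lambda$. At each state, Hoeffding's lemma gives
$$\mathrm{KL}(\pi_{\rm PI}\|\pi^*)=\log\mathbb E_{\pi_{\rm PI}}e^{-(\Delta-\mathbb E_{\pi_{\rm PI}}\Delta)}\le\lambda^2/2.\tag{4}$$
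So Lemma 3 applies with $\alpha=2\lambda$ and $M=H\lambda^2/2$. Its factor is $2+2\lambda+2H\lambda^2\le3(1+H\lambda^2)$. ∎

## B The ladder and the proofs for Section 5

Put
$$\theta=\tfrac18\min\{\lambda,1\},\qquad\ell=\lceil\theta^{-1}\log H\rceil,\qquad m=10^4k,\qquad\phi=1-\frac mH,\qquad\chi=\gamma\phi^2 .$$
We assume $6\ell m\le H$. Then $1-\chi\le3m/H$, $\ell(1-\chi)\le1/2$, and $\phi\ge\gamma\phi\ge\chi\ge1/2$.

**Waiting states.** A waiting state has one action. It exits with probability $q=\phi/(\gamma m)\le1/m$ and otherwise returns to itself. Since $1-\gamma(1-q)=1/m$, the killed chain spends $m$ steps there in expectation and leaves alive with probability $\phi$. The value of the state is therefore $m$ times its reward plus $\phi$ times the mean value after the exit.

**The ladder.** Fix a width $w$. For $1\le j\le\ell$, $a\in\{\pm1\}$ and $1\le i\le w$, the states are as follows.

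- The state $x_0$ is absorbing, with reward $1/2$.
- The decision state $x_j$ has actions $a=\pm1$, a uniform reference policy and reward $1/2$. Action $a$ moves to $y_{j,a,i}$ with $i$ uniform.
- The waiting state $y_{j,a,i}$ has reward $1/2+a/4$ and exits to $u_{j,a}$.
- The waiting state $u_{j,a}$ has reward $1/2-a/(4\phi)\in[0,1]$ and exits to $x_{\min\{j+a,\ell\}}$.

There are $1+2\ell(w+2)$ pairs, which is at most $4\ell w$ for $w\ge3$. The soft Bellman equations are solved by
$$V^*(u_{j,a})=\frac H2-\frac{am}{4\phi},\qquad V^*(y_{j,a,i})=Q^*(x_j,a)=V^*(x_j)=V^*(x_0)=\frac H2 .$$
Hence $\pi^*=\pi_{\rm ref}$. The chain survives from one decision state to the next with probability $\chi$, whichever action it takes.

**Entrance law and design.** Let $\nu(x_j)=1-\chi+\frac\chi2\mathbf 1\{j=1\}$ for $1\le j\le\ell$, and put the remaining mass on $x_0$. This is a distribution, and $\nu(x_1)\ge1/2$.

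Under $\pi_{\rm ref}$, the matrix $W$ of moves among the levels $1,\dots,\ell$ has column sum $1/2$ at level $1$ and column sum $1$ elsewhere. The expected numbers of visits from $\nu$ form the unique solution of $G_j=\nu(x_j)+\chi\sum_iG_iW_{ij}$. That solution is $G\equiv1$.

In both instances that use the ladder, the reference chain enters it with probability $p$ and entrance law $\nu$, and the design is $\mu$, where
$$p=\frac{CHw}{50n},\qquad \mu=\frac{d^*}C+\Big(1-\frac1C\Big)\delta_{x_0}.$$
Then $C^*(\mu)\le C$, and $\mu=d_{\rm ref}$ if $C=1$. The expected numbers of visits to $(x_j,a)$ and $y_{j,a,i}$ are $p/2$ and $\gamma mp/(2w)$. Therefore
$$n\mu(x_j,a)=\frac w{100},\qquad n\mu(y_{j,a,i})=\frac{\gamma m}{100}.\tag{5}$$

Call a waiting state *closed* if it has at least $k$ samples and none of them is an exit.

**Lemma 11** (most waiting states look absorbing). *Consider $J$ waiting states, each with expected count $\gamma m/100$. With probability at least $1-2e^{-J/300}$, all but at most $J/25$ of them are closed.*

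*Proof.* The total number of observed exits is binomial with mean at most $J/100$. By Chernoff's inequality, it exceeds $J/50$ with probability at most $e^{-J/300}$.

Let $s=\lceil J/50\rceil$. If more than $J/50$ states have fewer than $k$ samples, then some $s$ states have fewer than $ks$ samples in total. For a given set of $s$ states, this total has mean at least $50ks$, so the event has probability at most $e^{-50s/8}$. There are at most $(50e)^s\le e^{5s}$ such sets. The union has probability at most $e^{-s}\le e^{-J/300}$. ∎

**Lemma 12** (false drift). *Suppose that (5) holds and $w\ge c_1(k+\log H)$. With probability at least $0.95$, every $k$-faithful estimator has $\hat\pi(+1|x_j)\ge1/(1+e^{-\theta})$ for all $1\le j\le\ell$.*

*Proof.* Fix $z=(x_j,a)$. By Lemma 11, at most $w/25$ of the states $y_{j,a,i}$ fail to be closed, except with probability $2e^{-w/300}$. Also $n_z\ge w/200\ge k$, except with probability $e^{-w/800}$.

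Condition on all sampled pairs and on all outcomes at waiting states. The next states observed at $z$ remain independent and uniform. Let $f$ be the fraction of them that are not closed. By Hoeffding's inequality, $f\le1/25+1/20\le1/11$, except with probability $e^{-w/40000}$.

Over the $2\ell$ decision pairs, the total failure probability is at most $8\ell e^{-w/40000}$. Since $\ell\le H$, this is at most $0.05$ for large $c_1$. Work on the complementary event.

At a closed state $y=y_{j,a,i}$ we have $\hat\sigma_y=0$ and $\hat P\hat V(y)=\hat V(y)=\hat Q(y)$. So (3) gives $|\hat V(y)/H-1/2-a/4|\le1/16$, and hence $a(\hat V(y)-H/2)\ge3H/16$. At the other states $y_{j,a,i}$ this quantity is at least $-H/2$. Therefore
$$a\,(\hat P\hat V(z)-H/2)\ge\frac{(3-11f)H}{16}\ge\frac H8 .$$

Now apply (3) at $z$, using $\hat r(z)=1/2$, $\hat\sigma_z\le H/2$ and $H\ge6$:
$$a\,(\hat Q(z)-H/2)\ge\frac{\gamma H}8-\frac1{16}-\frac H{32}\ge\frac H{16}.$$
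The log-odds of action $+1$ at $x_j$ are thus at least $\lambda/8\ge\theta$. ∎

**Lemma 13** (the drift traps the policy). *If a stationary policy has $\pi(+1|x_j)\ge g:=1/(1+e^{-\theta})$ for all $1\le j\le\ell$, then*
$$V^*(x_1)-V^\pi(x_1)\ge\frac{\beta\theta^3H}{80m}.$$

*Proof.* Follow the sequence of levels from $x_1$, and set the level to $0$ when the chain is killed. Let $h(j)=1-e^{-\theta j}$. This function is increasing and satisfies $gh(j+1)+(1-g)h(j-1)=h(j)$.

At the top level, replacing $h(\ell+1)$ by $h(\ell)$ loses at most $e^{-\theta\ell}\le1/H$. Killing loses at most $1-\chi\le3m/H$. So each decision lowers the conditional mean of $h$ by at most $4m/H$.

The level is eventually $0$, where $h=0$. Hence the expected number of decisions is at least $h(1)H/(4m)\ge\theta H/(8m)$. By Pinsker's inequality, each decision has KL divergence from $\pi^*$ at least
$$2(g-\tfrac12)^2=\tfrac12\tanh^2(\theta/2)\ge\theta^2/10.$$
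Lemma 1(1) and the chain rule finish the proof. ∎

**Proof of Theorem 4.** The hypotheses force $H$ to be large when $c_0$ is. Here $\theta=\lambda/8$ and $\ell\le9\lambda^{-1}\log H$. Take $w=\lfloor K/(4\ell)\rfloor$. For large $c_0$, the hypotheses give $6\ell m\le H$ and
$$w\ge\frac{K\lambda}{72\log H}\ge c_1(k+\log H).$$
Also $p\le1$, because $n\ge KCH$. Use the ladder alone, with $\rho=p\nu+(1-p)\delta_{x_0}$.

The loss from every starting state is nonnegative. On the event of Lemma 12, Lemma 13 therefore gives
$$\mathrm{SubOpt}(\hat\pi)\ge\frac p2\cdot\frac{\beta\theta^3H}{80m}\ge c\,\frac{KCH^2\beta\lambda^4}{nk\log H}=\frac c{k\log H}\cdot\frac{H^3}{\beta^2}\cdot\mathcal R_n.\qquad∎$$

**Proof of Proposition 5.** Let $p_1=k(K-2)CH/(100n)\le1/100$. The initial state has one main action of reference probability $1-p_1$, and $K-2$ rare actions that share $p_1$ equally. Every action leads to an absorbing state $o$, and all rewards are $1$. Thus $\pi^*=\pi_{\rm ref}$. Take $\mu=d^*/C+(1-1/C)\delta_o$.

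Each rare action has expected count $k/100$. Markov's inequality, applied twice, shows that at least half of them have fewer than $k$ samples with probability at least $0.98$. The main action and $o$ have expected counts of at least $49k$. Both reach the threshold, except with probability $2e^{-49/8}$.

On these events, $\hat Q=0$ on a set of actions of reference mass $u\in[p_1/2,p_1]$, and $\hat Q=H$ elsewhere. The estimator gives that set mass $\hat u=ue^{-\lambda}/(1-u+ue^{-\lambda})$. Since $\lambda\le1$,
$$u-\hat u\ge u(1-u)(1-e^{-\lambda})\ge u\lambda/2.$$
The Bernoulli divergence satisfies $\mathrm{kl}(\hat u,u)\ge(u-\hat u)^2/(2u)$ for $\hat u\le u$. The loss is therefore at least $\beta p_1\lambda^2/16\ge ck\mathcal R_n$. ∎

## C Proofs for Section 6

**Proof of Theorem 6.**

*Construction.* Use the ladder with $k=1$, so that $\theta=1/8$ and $m=10^4$. Put
$$w=\Big\lfloor\frac K{4\ell+3\lceil4\lambda\rceil}\Big\rfloor,\qquad J=\lceil4\lambda\rceil w,\qquad p_0=\frac{CHJ}{100n},\qquad\xi=\frac{2w}{\gamma\phi J}\le\frac1\lambda .$$
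For large $c_0$ we have $6\ell m\le H$, $w\ge c_1(1+\log H)$ and $w\ge cK/(\lambda+\log H)$. Also $p_0e^\lambda\le1$.

Add an initial state $s_\circ$ with reward $0$ and actions $0,1,\dots,J$.

- Action $i\ge1$ has reference probability $p_0/J$ and leads to a waiting state $t_i$ with reward $1$. An exit from $t_i$ enters the ladder according to $\nu$ with probability $\xi$. Otherwise it leads to an absorbing state with reward $0$.
- Action $0$ has reference probability $1-p_0$. It leads to an absorbing state with reward $v_0/H$, where
$$v_0:=V^*(t_i)=m+\phi\xi H/2\le m+\beta/2\le\beta-1 .$$

All actions at $s_\circ$ have the same value, so $\pi^*=\pi_{\rm ref}$. There are at most $4\ell w+2J+3\le K$ pairs. The ladder is entered with probability $p_0\gamma\phi\xi=p$, so (5) holds. Moreover, $n\mu(s_\circ,i)=1/100$ and $n\mu(t_i)=\gamma m/100$ for $i\ge1$.

*Counts.* By Lemma 11, all but $J/25$ of the $t_i$ are closed, except with probability $2e^{-J/300}$. The actions $i\ge1$ receive at least $J/200$ samples in total, except with probability $e^{-J/800}$.

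Given the positions and values of all other tuples, the action indices of these samples are independent and uniform. Each of the first $\lceil J/200\rceil$ indices is new and has a closed $t_i$ with conditional probability at least $1-1/25-1/200\ge0.9$. By Hoeffding's inequality, at least half of them have both properties, except with probability $e^{-J/625}$.

These events and that of Lemma 12 hold together with probability at least $0.9$.

*Loss.* On that event, at least $J/400$ actions have $\hat Q(s_\circ,i)=\gamma H$, while $\hat Q(s_\circ,0)\le v_0$. The plug-in's odds of choosing some $i\ge1$ are therefore at least
$$\frac{p_0}{400}e^{(\gamma H-v_0)/\beta}\ge\frac{p_0e^{\lambda-1}}{400}.$$
The last quantity is at most $1$, so the probability of such a choice is at least half of it. The plug-in thus enters the ladder with probability at least $pe^{\lambda-1}/800$. By Lemma 13 and the chain rule,
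$$\mathrm{SubOpt}(\pi_{\rm PI})\ge\frac{pe^{\lambda-1}}{1600}\cdot\frac{\beta\theta^3H}{80m}\ge c\,\frac{e^\lambda KCH^2\beta}{n(\lambda+\log H)}=\frac{c\,He^\lambda}{\lambda^2(\lambda+\log H)}\,\mathcal R_n.\qquad∎$$

**Proof of Corollary 7.** By (4), the loss is at most $H^3/(2\beta)$ for every dataset. Theorem 2 with $\delta=1/n$ therefore gives the upper bound in expectation.

For the lower bound, use Proposition 5 with $k=1$ when $\beta>H^{3/2}$. Use Theorem 4 with $k=1$ when $H\le\beta\le H^{3/2}$, and Theorem 6 when $\beta<H$. In the last case $1+H^3/\beta^2\le2H\lambda^2$. In all cases $\lambda+\log H\le\log n$. ∎

## D Proof of Theorem 8

Let $D=\mathrm{KL}(\mathbb P^*\|\mathbb P_{\rm PI})$. At each state, put $\kappa_1=\mathrm{KL}(\pi^*\|\pi_{\rm PI})$ and $\kappa_2=\mathrm{KL}(\pi^*\|\pi_{\rm ref})$. The expected sum of $\kappa_1$ under $\pi^*$ is $D$. Since $V^*\ge0$ and rewards are at most $1$, the expected sum of $\kappa_2$ under $\pi^*$ from any state is at most $\lambda\le1$.

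*The optimum rarely exhausts the budget.* Write $\mathsf h^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$, which is at most $\mathrm{KL}(p\|q)$. Since $\pi_{\rm PI}\le e\,\pi_{\rm ref}$,
$$\kappa\le\sum_a\frac{(\pi_{\rm PI}-\pi_{\rm ref})^2}{\pi_{\rm ref}}\le(1+\sqrt e)^2\,\mathsf h^2(\pi_{\rm PI},\pi_{\rm ref})\le16(\kappa_1+\kappa_2).$$
The last step is the triangle inequality for $\mathsf h$.

Let $E$ be the event that $\sum_{t\le T}\kappa(s_t)>B$. On $E$, the path sum of $\kappa_1$ or of $\kappa_2$ exceeds $2L_n$. Markov's inequality and Lemma 1(3) give
$$\mathbb P^*(E)\le\frac D{2L_n}+2e^{-L_n/\lambda}\le D+\frac\lambda n,$$
where we used $e^{-L_n/\lambda}\le\lambda e^{-L_n}$. Splitting the path at the time of the switch,
$$\mathrm{KL}(\mathbb P^*\|\mathbb P^{\pi_B})\le D+\lambda\,\mathbb P^*(E)\le2D+\lambda^2/n.$$

*Reversal.* From any history, the remaining KL payments of $\pi_B$ total at most $\beta B$. Its continuation value is therefore at least $-\beta B$. By Lemma 1(1), Lemma 3 applies with $M=1+B$ and $\alpha=2$. Hence
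$$\mathrm{SubOpt}(\pi_B)\le(8+4B)\Big(2\beta D+\frac{H^2}{\beta n}\Big).$$
The bound (1), with $e^\lambda\le e$, completes the proof. ∎
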